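# Best-in-Class Policy Learning Beyond the Gradient Dominance Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for policy optimization over general convex policy classes rest on variational gradient dominance (VGD), and scale polynomially with its constant $C_\star$. For the complete class this constant is a distribution mismatch coefficient, which exploration is known to remove. We ask whether exploration can remove $C_\star$ for general classes. We show that it can if VGD holds for every cost function, with arbitrary finite constants. The class is then learnable from a number of episodes polynomial in its metric entropy, the horizon $H$, the number of actions and the inverse accuracy, with no coverage assumption and no value function class. The proof builds on an identity: the worst VGD error over all costs equals $H$ times the extent to which the occupancy measures of the class fail to be closed under mixing. In contrast, VGD for 99% of the costs does not suffice. When VGD holds only approximately, our method amplifies its error by $O(H^2)$, and every polynomial-sample method must amplify it by nearly $H$.

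## 1 Introduction

Policy optimization methods search a class $\Pi$ by repeatedly linearizing the value around the current policy. The standard example is Policy Mirror Descent (PMD),

$$
\pi^{k+1}\gets\arg\min_{\pi\in\Pi}\ \mathbb E_{s\sim\mu^k}\Big[\langle Q^k_s,\pi_s\rangle+\tfrac1\eta B(\pi_s,\pi^k_s)\Big],
$$

where $\mu^k$ and $Q^k$ are the occupancy measure and action-value function of $\pi^k$, and $B$ is a Bregman divergence. Sherman, Koren and Mansour (2025a) proved that PMD approaches the best policy in any convex class satisfying variational gradient dominance (VGD), whether or not the class is closed under policy improvement. They later derived sample complexity bounds from the same condition (Sherman et al., 2025b).

These bounds do not involve the number of states, but they grow polynomially with the VGD constant $C_\star$. For the complete class one takes $C_\star=H\|\mu^\star/\rho_0\|_\infty$ (Agarwal et al., 2021; Bhandari and Russo, 2024), which may be exponential in the horizon $H$. In that case the constant is the price of not exploring: tabular algorithms that explore do not pay it (Kearns and Singh, 2002). Such algorithms, however, rely on counting states or on a model of values or dynamics, and VGD supplies neither.

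This paper asks whether $C_\star$ can be removed for general classes. Without its constant, VGD says only that stationary points are nearly optimal. The question is therefore whether *the absence of bad stationary points, by itself, makes a policy class learnable*.

### 1.1 Main results

Fix the dynamics of a discounted Markov decision process (MDP) with $A$ actions, and a compact convex policy class $\Pi$. For a cost $r\in[0,1]^{\mathcal S\times\mathcal A}$, let $V_r(\pi)$ be the discounted cost of $\pi$ and let $V_r^\star(\Pi)=\min_{\pi\in\Pi}V_r(\pi)$.

**Definition 1** (VGD; Sherman et al., 2025a). $\Pi$ is $(C_\star,\varepsilon)$-VGD for $r$ if every $\pi\in\Pi$ satisfies

$$
V_r(\pi)-V_r^\star(\Pi)\le C_\star\max_{\tilde\pi\in\Pi}\langle\nabla V_r(\pi),\pi-\tilde\pi\rangle+\varepsilon .
$$

**Definition 2** (VGD floors). Let $\varepsilon_{\rm vgd}(r)$ be the infimum of those $\varepsilon$ for which $\Pi$ is $(C_\star,\varepsilon)$-VGD for $r$ with *some* finite $C_\star$. The *cost-free floor* is $\varepsilon_{\rm all}=\sup_r\varepsilon_{\rm vgd}(r)$.

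The constants here may be arbitrarily large and may depend on the cost. For example, the complete class has $\varepsilon_{\rm all}=0$ whenever the initial distribution has full support.

**Theorem** (informal).

1. *There is an algorithm that, given $\Pi$ and episodic access to the MDP, returns $\hat\pi\in\Pi$ with*
$$
V_r(\hat\pi)-V_r^\star(\Pi)=O\big(H^2\varepsilon_{\rm all}+\varepsilon\big).
$$
*Its number of episodes is polynomial in $A$, $H$, $1/\varepsilon$ and the metric entropy of $\Pi$, and does not depend on any VGD constant.*
2. *If $\varepsilon_{\rm vgd}$ vanishes only for the true cost and for 99% of all costs, then $2^{\Omega(\sqrt H)}$ episodes may be necessary.*
3. *The factor $H^2$ in part 1 cannot be replaced by $H^{1-c}$ for any $c>0$.*

The starting point is that VGD for all costs forces $\Pi$ to contain, approximately, the Markov policy equivalent to any mixture of its members. Such policies encode occupancy ratios in their action probabilities. The class therefore contains the information needed both to explore and to evaluate its own members.

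### 1.2 Discussion: one cost vs. all costs

Our hypothesis is incomparable with that of prior work. It concerns more costs, and requires nothing of the constants.

| Result | VGD required for | Dependence on $C_\star$ | Error floor |
|---|---|---|---|
| Sherman et al. (2025a), iterations | the true cost | polynomial | $O(\varepsilon_{\rm vgd})$ |
| Sherman et al. (2025b), samples | the true cost | polynomial | $O(\varepsilon_{\rm vgd})$ |
| **Theorem 1**, samples | all costs | none | $O(H^2\varepsilon_{\rm all})$ |

- **Closure and realizability.** A small $\varepsilon_{\rm all}$ requires neither. Appendix A gives two families of examples with arbitrary costs. In one of them, $L$-Lipschitz policies under $\ell$-log-Lipschitz transition noise satisfy $\varepsilon_{\rm all}\le 2H^2\ell/L$.
- **Strength of the hypothesis.** Quantifying over all costs is a real restriction. The three-state example of Sherman et al. (2025a) is VGD for its cost $r$ but not for $1-r$. Theorem 2 shows that "all" cannot be weakened to "most".
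- **Computation.** Our result is statistical. The algorithm enumerates a net of $\Pi$, and we have not optimized the degree of the polynomial. Corollary 1 records what the hypothesis gives for PMD itself.

### 1.3 Additional related work

**Hidden convexity.** Zhang et al. (2020) and Fatkhullin et al. (2024) assume a convex image and a Lipschitz inverse parametrization, and deduce global convergence. Lemma 2 includes a quantitative converse, and our bounds involve no such Lipschitz constant. Its exact case is akin to the characterization of convex sets by their tangent cones (Borwein and O'Brien, 1976).

**Agnostic policy learning.** Jia et al. (2023) give combinatorial conditions under which a class is learnable in every MDP. Krishnamurthy et al. (2025) show that coverability (Xie et al., 2023) and closure under policy improvement together do not suffice. Exploratory policy gradient methods such as that of Agarwal et al. (2020) use features that approximate value functions.

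**Occupancy ratios.** Testing weights against the Bellman flow equation is standard (Uehara et al., 2020), and clipped weights appear in Huang et al. (2023). Amortila et al. (2024) learn online given coverability, a weight class and a value class. Van der Laan and Kallus (2026) use contraction of the flow operator to evaluate a covered policy from ratio realizability alone. We build on these ideas, but derive both the coverage and the weight class from VGD. We also use minimum distance estimation (Yatracos, 1985) and truncated importance weights (Munos et al., 2016).

## 2 Preliminaries

**Discounted MDPs.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, of sizes $S$ and $A$. Transitions are $P_{s,a}\in\Delta(\mathcal S)$, the initial distribution is $\rho_0$, and $H=1/(1-\gamma)$ for a discount $\gamma\in(0,1)$. A policy $\pi$ has state and state-action occupancy measures

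$$
\mu^\pi(s)=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr(s_i=s\mid\pi),\qquad x^\pi_{s,a}=\mu^\pi(s)\pi_{s,a},
$$

so that $V_r(\pi)=H\langle r,x^\pi\rangle$. The map $\pi\mapsto x^\pi$ is smooth. We write $X=\{x^\pi:\pi\in\Pi\}$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. We use the policy gradient and value difference formulas (Kakade and Langford, 2002), in which $Q^\pi\in[0,H]^{\mathcal S\times\mathcal A}$:

$$
\langle\nabla V_r(\pi),\pi'-\pi\rangle=H\,\mathbb E_{s\sim\mu^\pi}\langle Q^\pi_s,\pi'_s-\pi_s\rangle,\qquad
V_r(\pi')-V_r(\pi)=H\,\mathbb E_{s\sim\mu^{\pi'}}\langle Q^\pi_s,\pi'_s-\pi_s\rangle. \tag{1}
$$

Every $y\in\operatorname{conv}X$ equals $x^{\bar\pi}$ for the policy $\bar\pi_{s,a}\propto y_{s,a}$ (Puterman, 1994, Section 6.9). We call $\bar\pi$ the *Markov policy of $y$*. It need not belong to $\Pi$.

**Stationary points.** A policy $\pi\in\Pi$ is *stationary* for $r$ if $\langle\nabla V_r(\pi),\tilde\pi-\pi\rangle\ge0$ for all $\tilde\pi\in\Pi$. The following facts are proved in Appendix C.

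**Lemma 1.** *For every cost $r$ and all policies $\pi,\pi'$:*

- *(a) $\varepsilon_{\rm vgd}(r)$ is the largest suboptimality of a stationary point for $r$;*
- *(b) $\mathrm{TV}(x^\pi,x^{\pi'})\le H\,\mathbb E_{s\sim\mu^\pi}\mathrm{TV}(\pi_s,\pi'_s)$;*
- *(c) $\mathbb E_{s\sim\mu^\pi}\mathrm{TV}(\pi_s,\pi'_s)\le2\,\mathrm{TV}(x^\pi,x^{\pi'})$.*

### 2.1 Problem setup

The learner knows $\Pi$ and $\gamma$. In each episode it starts from $s_0\sim\rho_0$, takes actions, observes states and costs, and stops when it chooses. It can sample from $\mu^\pi$ by running $\pi$ for a *geometric time* $\tau$, where $\Pr(\tau=i)=(1-\gamma)\gamma^i$.

An *$\alpha$-net* is a finite subset of $\Pi$ that approximates every member within $\alpha$ in the metric $\max_s\mathrm{TV}(\pi_s,\pi'_s)$. If $N(\alpha)$ is the smallest size of such a net, the *metric entropy* is $d(\alpha)=\max\{1,\log N(\alpha)\}$.

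## 3 Best-in-class learning without the VGD constant

**Theorem 1.** *Let $\Pi$ be compact and convex, let $\varepsilon,\delta\in(0,1)$, and set*

$$
d_1=d\big(\varepsilon/H^4\big),\qquad d_2=d\big(\varepsilon^3/(5H^{10}d_1)\big).
$$

*Algorithm 1, which is not given $\varepsilon_{\rm all}$, uses*

$$
O\big(A^4H^{20}d_1^3\,(d_2+\log(1/\delta))/\varepsilon^6\big)
$$

*episodes of expected length $O(H)$. With probability at least $1-\delta$, its output $\hat\pi\in\Pi$ satisfies*

$$
V_r(\hat\pi)-V_r^\star(\Pi)\le207\,(H^2\varepsilon_{\rm all}+\varepsilon).
$$

The next theorem, proved in Appendix B, limits how far this can be improved.

**Theorem 2.** *Let $k\ge4$ be an integer and $H\ge100k^2$. There exist a compact convex class with $A=2$ and $d(\alpha)=O(k^3\log(2/\alpha))$, a cost $r^\circ$, and a family of $2^k$ dynamics with the following properties.*

- *(i) In every member, $\varepsilon_{\rm all}\le25k^2$.*
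- *(ii) In every member, $\varepsilon_{\rm vgd}(r)=0$ outside a set of costs of Lebesgue measure at most $50k^2/H$. In particular, it vanishes whenever $\|r-r^\circ\|_\infty\le1/3$.*
- *(iii) A learner that, in every member, returns with probability at least $1/2$ a policy within $H/5$ of $V^\star_{r^\circ}(\Pi)$ needs at least $2^k/(6k)$ episodes.*

Taking $H=5000k^2$ gives part 2 of the informal theorem. Taking $k=\lceil\log^2H\rceil$ gives part 3, since then $H^{1-c}\varepsilon_{\rm all}=o(H)$ while $2^k$ is superpolynomial in $H$.

**Analysis overview.** Section 3.1 converts the cost-free floor into approximate closure under mixing. Section 3.2 deduces that a mixture of policies covers most of its components, however many there are, and can be distilled into a single policy $\sigma\in\Pi$. Section 3.3 evaluates policies from data collected with $\sigma$. Each estimate comes with an error certificate, which is valid for every policy and small for covered ones. One round of data thus evaluates half of the remaining policies, so logarithmically many rounds exhaust a net.

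Throughout, $\xi=\varepsilon_{\rm all}/H\in[0,1]$.

### 3.1 VGD for all costs is closure under mixing

**Lemma 2.** *For all $\pi\in\Pi$, $y\in\operatorname{conv}X$ and $t\in[0,1]$, there is $\pi'\in\Pi$ with*

$$
\mathrm{TV}\big(x^{\pi'},(1-t)x^\pi+ty\big)\le t\xi. \tag{2}
$$

*If $\rho_0$ has full support, then $\xi$ is the smallest constant with this property. In that case, $\varepsilon_{\rm all}=0$ if and only if $X$ is convex.*

The factor $t$ in (2) is essential. We will use very small $t$, and this factor keeps the metric entropy out of the error floor.

*Proof.* Let $z_t=(1-t)x^\pi+ty$. For $\beta>0$ define

$$
F(v)=\beta\sum_{s,a}\log\frac{1+e^{v_{s,a}/\beta}}2,\qquad
\Phi(t)=\min_{\pi'\in\Pi}F(x^{\pi'}-z_t).
$$

The function $F$ is smooth and convex, $F(0)=0$, and the entries of $\nabla F$ lie in $(0,1)$. The function $\Phi$ is continuous and $\Phi(0)\le0$.

Fix $t<1$ and a minimizer $\pi'$, and regard $r=\nabla F(x^{\pi'}-z_t)$ as a cost. By first-order optimality and the chain rule, $\pi'$ is stationary for $r$. Lemma 1(a) then gives $\langle r,x^{\pi'}-x\rangle\le\xi$ for all $x\in X$, and hence for $x=y$. Convexity of $F$ gives $\langle r,x^{\pi'}-z_t\rangle\ge\Phi(t)$. Subtracting,

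$$
(1-t)\langle r,x^\pi-y\rangle=\langle r,z_t-y\rangle\le\xi-\Phi(t).
$$

Keeping $\pi'$ fixed while increasing $t$ bounds the upper right Dini derivative of $\Phi$:

$$
D^+\Phi(t)\le\langle r,x^\pi-y\rangle\le\frac{\xi-\Phi(t)}{1-t}.
$$

So the continuous function $(\Phi(t)-\xi)/(1-t)$ has nonpositive upper right Dini derivative, and is nonincreasing on $[0,1)$. At $0$ it is at most $-\xi$. Therefore $\Phi(t)\le t\xi$, also at $t=1$ by continuity. For probability vectors $p,q$ we have $F(p-q)\ge\mathrm{TV}(p,q)-\beta SA\log2$. Letting $\beta\to0$ and using compactness proves (2).

Conversely, suppose that $\rho_0>0$ and that (2) holds with $\xi'$ in place of $\xi$. Let $\pi$ be stationary for a cost $r$, with suboptimality $\mathcal E$. Apply (2) with $y$ the occupancy of a best-in-class policy. The resulting policies $\pi'_t$ satisfy

$$
V_r(\pi'_t)-V_r(\pi)\le-t\mathcal E+tH\xi'.
$$

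Since $\mu^\pi>0$, Lemma 1(c) gives $\pi'_t-\pi=O(t)$. By stationarity, the left side is then at least $-O(t^2)$. Letting $t\to0$ gives $\mathcal E\le H\xi'$, so $\xi\le\xi'$. ∎

As a first consequence, the unspecified constants can be replaced by the mismatch coefficient, after which the PMD bounds of Sherman et al. (2025a) apply. The proof is in Appendix C.

**Corollary 1.** *Let $\pi^\star$ be best in class for $r$, and suppose $\mu^{\pi^\star}\le\nu_\star\mu^\pi$ for all $\pi\in\Pi$. Then for every $C\ge1$, the class is $(C,\ 3H\varepsilon_{\rm all}+4H^2\nu_\star/C)$-VGD for $r$.*

**Parameters.** For the rest of this section, set

$$
\alpha=\varepsilon/H^3,\qquad\zeta=\xi+\alpha,\qquad m=\lceil d_1/\alpha^2\rceil,\qquad D=2m,\qquad t=1/(D+1).
$$

Let $\mathcal C$ and $\mathcal G$ be smallest nets at scales $\alpha/H$ and $\alpha^3/(5Hd_1)$, so that $\log|\mathcal C|\le d_1$ and $\log|\mathcal G|\le d_2$. The second scale is at most $t\alpha/H$. Lemmas 1(b) and 2 give

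$$
\forall y\in\operatorname{conv}X\ \ \exists c\in\mathcal C:\quad\mathrm{TV}(x^c,y)\le\zeta, \tag{3}
$$

$$
\forall\sigma,\pi\in\Pi\ \ \exists g\in\mathcal G:\quad\mathrm{TV}\big(x^g,(1-t)x^\sigma+tx^\pi\big)\le t\zeta. \tag{4}
$$

### 3.2 Mixtures cover their components

Let $q$ be a distribution on $\mathcal C$. Let $y=\mathbb E_{\pi\sim q}x^\pi$, with state marginal $\nu$ and Markov policy $\bar\pi$. Define the mass of $\pi$ that a policy $\sigma$ leaves *uncovered* as

$$
U(\pi\mid\sigma)=\big\|(\mu^\pi-D\mu^\sigma)_+\big\|_1 .
$$

**Lemma 3.** *For every policy $\sigma$, $\ \mathbb E_{\pi\sim q}U(\pi\mid\sigma)\le3\zeta+2\,\mathrm{TV}(\mu^\sigma,\nu)$.*

*Proof.* Draw $\pi^1,\dots,\pi^m$ independently from $q$ and let $\hat\nu=\frac1m\sum_i\mu^{\pi^i}$. For $c\in\mathcal C$, let $B_c=\{s:\mu^c(s)>\nu(s)\}$. By (3), some $c\in\mathcal C$ has $\mathrm{TV}(\mu^c,\hat\nu)\le\zeta$. Hence

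$$
\mathrm{TV}(\hat\nu,\nu)\le\zeta+\mu^c(B_c)-\nu(B_c)\le2\zeta+\max_{c'\in\mathcal C}\big(\hat\nu(B_{c'})-\nu(B_{c'})\big).
$$

The sets $B_{c'}$ are not random. By Hoeffding's maximal inequality, the maximum has expectation at most $\sqrt{d_1/(2m)}\le\alpha$.

For nonnegative numbers, $\sum_i(a_i-b)_+\le(\sum_ia_i-b)_+$. Applying this at each state with $a_i=\mu^{\pi^i}(s)/m$ and $b=\nu(s)$ gives

$$
\mathbb E_{\pi\sim q}\|(\mu^\pi-m\nu)_+\|_1\le\mathbb E\,\mathrm{TV}(\hat\nu,\nu)\le3\zeta .
$$

Finally, let $B=\{s:\mu^\sigma(s)<\nu(s)/2\}$. Then $U(\pi\mid\sigma)\le\|(\mu^\pi-m\nu)_+\|_1+\mu^\pi(B)$, and $\mathbb E_q\,\mu^\pi(B)=\nu(B)\le2\,\mathrm{TV}(\mu^\sigma,\nu)$. ∎

To find a suitable $\sigma$, draw $n$ independent pairs $\pi^i\sim q$, $s_i\sim\mu^{\pi^i}$. With $f^{cc'}_{s,a}=\mathbb 1\{c_{s,a}>c'_{s,a}\}$, choose

$$
\sigma\in\arg\min_{\sigma'\in\mathcal C}\ \max_{c,c'\in\mathcal C}\ \Big|\frac1n\sum_{i=1}^n\big\langle f^{cc'}_{s_i},\sigma'_{s_i}-\pi^i_{s_i}\big\rangle\Big|. \tag{5}
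$$

**Lemma 4.** *If all $|\mathcal C|^3$ averages in (5) are within $\alpha$ of their means, then $\mathbb E_{\pi\sim q}U(\pi\mid\sigma)\le19H\zeta$.*

*Proof.* The population version of the objective is $L(\sigma')=\max_{c,c'}|\mathbb E_{s\sim\nu}\langle f^{cc'}_s,\sigma'_s-\bar\pi_s\rangle|$. By (3) and Lemma 1(c), some $c\in\mathcal C$ has $\mathbb E_\nu\mathrm{TV}(c_s,\bar\pi_s)\le2\zeta$. Thus $L(c)\le2\zeta$ and $L(\sigma)\le2\zeta+2\alpha\le4\zeta$. It follows that

$$
\mathbb E_\nu\mathrm{TV}(\sigma_s,c_s)=\mathbb E_\nu\langle f^{\sigma c}_s,\sigma_s-c_s\rangle\le L(\sigma)+L(c)\le6\zeta .
$$

So $\mathbb E_\nu\mathrm{TV}(\sigma_s,\bar\pi_s)\le8\zeta$, and Lemma 1(b) gives $\mathrm{TV}(\mu^\sigma,\nu)\le8H\zeta$. Now apply Lemma 3. ∎

### 3.3 Digression: certified off-policy evaluation

Fix $\sigma,\pi\in\Pi$. The Markov policy of their mixture reveals $\mu^\pi/\mu^\sigma$, but only at states where the two policies disagree. We therefore rewrite the flow equation so that the ratio is needed only at those states.

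**The flow between disagreements.** Let $b(s)=\mathrm{TV}(\pi_s,\sigma_s)$ and $\|v\|_b=\sum_sb(s)|v(s)|$. Split the discounted transition matrix of $\pi$ into a part shared with $\sigma$ and a remainder:

$$
M(s,\cdot)=\gamma\sum_a\min\{\pi_{s,a},\sigma_{s,a}\}P_{s,a},\qquad
J(s,\cdot)=\gamma\sum_a(\pi_{s,a}-\sigma_{s,a})_+P_{s,a}.
$$

Let $G=(I-M)^{-1}=\sum_{i\ge0}M^i$, and treat measures as row vectors. The flow equation $\mu^\pi=(1-\gamma)\rho_0+\mu^\pi(M+J)$ becomes

$$
\mu^\pi=\big((1-\gamma)\rho_0+\mu^\pi J\big)G. \tag{6}
$$

We have $(I-M)\mathbf 1=(1-\gamma)\mathbf 1+\gamma b$ and $J\mathbf 1=\gamma b$. Hence $JG\big((1-\gamma)\mathbf 1+\gamma b\big)=\gamma b$. Since $JG$ is nonnegative, every row vector $e$ satisfies $(1-\gamma)\|eJG\|_1+\gamma\|eJG\|_b\le\gamma\|e\|_b$. In particular,

$$
0\le\|eJG\|_1\le H\big(\|e\|_b-\|eJG\|_b\big). \tag{7}
$$

**Weights and tests.** Let $h(\theta,\lambda)=\theta(1-\lambda)-\lambda$. For $g,g'\in\mathcal G$ define the following functions of the state:

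$$
\lambda_g(s)=\min\Big\{1,\frac{\mathrm{TV}(g_s,\sigma_s)}{b(s)}\Big\},\qquad
\theta_g=\min\Big\{1,\frac{\lambda_g}{1-\lambda_g}\Big\},\qquad
\phi_{gg'}=\operatorname{sign}h(\theta_g,\lambda_{g'}).
$$

Here $\lambda_g(s)=0$ if $b(s)=0$, $\theta_g(s)=1$ if $\lambda_g(s)=1$, and $\operatorname{sign}0=1$. The learner can compute all three functions.

We view $w_g=D\theta_g$ as a guess for $\mu^\pi/\mu^\sigma$. Its implied occupancy measure and its residual are

$$
y_g=\big((1-\gamma)\rho_0+(w_g\mu^\sigma)J\big)G,\qquad
\mathrm{Res}_\pi(g)=\max_{g'\in\mathcal G}\ \langle w_g\mu^\sigma-y_g,\ b\,\phi_{gg'}\rangle,
$$

where products of functions of the state are pointwise.

**Lemma 5.** *For all $\sigma,\pi\in\Pi$:*

- *(a) every $g\in\mathcal G$ satisfies $\|y_g-\mu^\pi\|_1\le H(\mathrm{Res}_\pi(g)+8\zeta)$;*
- *(b) some $g\in\mathcal G$ satisfies $\mathrm{Res}_\pi(g)\le2U(\pi\mid\sigma)+16\zeta$.*

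Part (a) does not require $\sigma$ to cover $\pi$.

*Proof.* Let $\kappa=D\mu^\sigma+\mu^\pi$ and $\lambda=\mu^\pi/\kappa$, with $\lambda=0$ where $\kappa=0$. The mixture $(1-t)x^\sigma+tx^\pi$ has state marginal $t\kappa$. Its Markov policy at $s$ is $\sigma_s+\lambda(s)(\pi_s-\sigma_s)$, whose TV distance from $\sigma_s$ is $\lambda(s)b(s)$.

Let $g^\circ$ be given by (4), and write $\lambda^\circ=\lambda_{g^\circ}$. By the triangle inequality, $b(s)|\lambda^\circ(s)-\lambda(s)|$ is at most the TV distance between $g^\circ_s$ and this Markov policy; clipping at $1$ only reduces the error. Applying Lemma 1(c) and dividing by $t$,

$$
\sum_s\kappa(s)\,b(s)\,|\lambda^\circ(s)-\lambda(s)|\le2\zeta. \tag{8}
$$

For $g\in\mathcal G$, put $e=w_g\mu^\sigma-\mu^\pi=\kappa\,h(\theta_g,\lambda)$. By (6),

$$
y_g-\mu^\pi=eJG,\qquad w_g\mu^\sigma-y_g=e-eJG.
$$

Note also that $h(\theta,\cdot)$ is $2$-Lipschitz for $\theta\in[0,1]$.

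(a) The test $\phi=\phi_{gg^\circ}$ satisfies, at every state,

$$
\phi\,h(\theta_g,\lambda)\ge|h(\theta_g,\lambda^\circ)|-2|\lambda^\circ-\lambda|\ge|h(\theta_g,\lambda)|-4|\lambda^\circ-\lambda|.
$$

By (8), $\langle e,b\phi\rangle\ge\|e\|_b-8\zeta$. Hence $\mathrm{Res}_\pi(g)\ge\|e\|_b-\|eJG\|_b-8\zeta$, and (7) gives the claim.

(b) Take $g=g^\circ$. Then $|h(\theta_g,\lambda^\circ)|=(2\lambda^\circ-1)_+$, so

$$
|h(\theta_g,\lambda)|\le(2\lambda-1)_++4|\lambda^\circ-\lambda|.
$$

Since $\kappa(2\lambda-1)=\mu^\pi-D\mu^\sigma$, (8) gives $\|e\|_b\le U(\pi\mid\sigma)+8\zeta$. By (7), $\mathrm{Res}_\pi(g)\le\|e\|_b+\|eJG\|_b\le2\|e\|_b$. ∎

These quantities can be estimated for all $\pi$ from the same data. For $f\in\mathbb R^{\mathcal S\times\mathcal A}$, write $f^\pi(s)=\langle f_s,\pi_s\rangle$.

**Lemma 6.** *Two episodes, whose law depends on $\sigma$ but not on $\pi,g,g'$, yield unbiased estimates of $\langle y_g,r^\pi\rangle$ and $\langle w_g\mu^\sigma-y_g,b\,\phi_{gg'}\rangle$. These estimates are at most $3DHA^2$ in absolute value.*

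*Proof.* A *probe* from a state $s_0$ runs $\sigma$ for a geometric time $\tau$ and then takes a uniform action $a_\tau$. For $\|f\|_\infty\le1$ let

$$
Z[f]=HA\,\pi_{s_\tau,a_\tau}f_{s_\tau,a_\tau}\prod_{i<\tau}\min\Big\{1,\frac{\pi_{s_i,a_i}}{\sigma_{s_i,a_i}}\Big\}.
$$

Then $|Z[f]|\le HA$ and $\mathbb E[Z[f]\mid s_0]=\sum_{i\ge0}(M^if^\pi)(s_0)=(Gf^\pi)(s_0)$.

The first episode is a probe from $s_0\sim\rho_0$, giving $Z$. The second samples $s\sim\mu^\sigma$, takes a uniform action $a$, and probes from the next state, giving $Z'$. Then

$$
(1-\gamma)Z[f]+\gamma A\,w_g(s)(\pi_{s,a}-\sigma_{s,a})_+Z'[f]
$$

has mean $\langle y_g,f^\pi\rangle$ and is bounded by $A+DHA^2$. We use it with $f=r$, whose required values are observed, and with $f_{s,a}=b(s)\phi_{gg'}(s)$. Finally, $w_g(s)b(s)\phi_{gg'}(s)$ has mean $\langle w_g\mu^\sigma,b\,\phi_{gg'}\rangle$ and is bounded by $D$. ∎

### 3.4 Proof of main result

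Set $n=\big\lceil18D^2H^2A^4\alpha^{-2}\big(3d_2+\log(18d_1/\delta)\big)\big\rceil$.

> **Algorithm 1** (Mix, distill, certify)
>
> Initialize $W\gets\mathcal C$. While $W\ne\emptyset$:
>
> 1. Let $q$ be uniform on $W$, and compute $\sigma$ by (5) from $n$ episodes.
> 2. Collect $n$ fresh pairs of episodes as in Lemma 6. For all $\pi\in W$ and $g\in\mathcal G$, use sample averages to form estimates $\widehat{\mathrm{Res}}_\pi(g)$ of $\mathrm{Res}_\pi(g)$ and $\hat v_\pi(g)$ of $\langle y_g,r^\pi\rangle$.
> 3. Let $g_\pi$ minimize $\widehat{\mathrm{Res}}_\pi$. Remove from $W$ the $\lceil|W|/2\rceil$ policies with the smallest $\widehat{\mathrm{Res}}_\pi(g_\pi)$, and record $\widehat V(\pi)=H\hat v_\pi(g_\pi)$ for each.
>
> Return $\hat\pi\in\arg\min_{\pi\in\mathcal C}\widehat V(\pi)$.

*Proof of Theorem 1.* There are at most $\log_2|\mathcal C|+1\le3d_1$ rounds, each using $3n$ episodes. Since $D\le4d_1/\alpha^2$ and $d_1\le d_2$, this gives the stated number of episodes.

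Each round forms at most $|\mathcal C|^3+|\mathcal C||\mathcal G|^2+|\mathcal C||\mathcal G|\le3e^{3d_2}$ averages. Given the preceding data, each is an average of $n$ independent variables bounded by $3DHA^2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of them are within $\alpha$ of their means. We work on this event.

By Lemma 4 and Markov's inequality, in each round at least half of $W$ satisfies $U(\pi\mid\sigma)\le38H\zeta$. By Lemma 5(b), these policies have

$$
\widehat{\mathrm{Res}}_\pi(g_\pi)\le76H\zeta+16\zeta+\alpha\le93H\zeta .
$$

The same bound therefore holds for every removed policy, whose true residual is at most $94H\zeta$. Lemma 5(a) gives $\|y_{g_\pi}-\mu^\pi\|_1\le102H^2\zeta$. Since $V_r(\pi)=H\langle\mu^\pi,r^\pi\rangle$,

$$
|\widehat V(\pi)-V_r(\pi)|\le102H^3\zeta+H\alpha\le103H^3\zeta .
$$

Every member of $\mathcal C$ is eventually removed. By Lemma 1(b), some member has value within $H\alpha$ of $V_r^\star(\Pi)$. Hence

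$$
V_r(\hat\pi)-V_r^\star(\Pi)\le206H^3\zeta+H\alpha\le207H^3\zeta=207\,(H^2\varepsilon_{\rm all}+\varepsilon).\qquad\blacksquare
$$

## 4 Conclusions and outlook

A convex class of moderate entropy that has no bad stationary points for any cost can be learned from polynomially many episodes, however flat its landscape. This fails once a small fraction of the costs is exempt. Two questions remain open.

- **The error floor.** The best amplification of $\varepsilon_{\rm all}$ achievable with polynomially many episodes lies between $H^{1-o(1)}$ and $O(H^2)$. We lose one factor of $H$ in Lemma 4 and another in Lemma 5.
- **Oracle efficiency.** Exploration bonuses are themselves costs, so our hypothesis applies to them. It would be interesting to know whether PMD with a suitable bonus attains a guarantee like Theorem 1.

## A Cost-free VGD without closure

Assume $\rho_0>0$. Let $\sigma$ be stationary for a cost $r$, let $\pi'$ be any policy, and put $w=\mu^{\pi'}/\mu^\sigma$. Suppose that for some $t>0$ the policy

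$$
\sigma^t_s=\sigma_s+t\,w(s)(\pi'_s-\sigma_s)
$$

belongs to $\Pi$. Then (1) gives

$$
0\le\langle\nabla V_r(\sigma),\sigma^t-\sigma\rangle=t\big(V_r(\pi')-V_r(\sigma)\big). \tag{9}
$$

Both examples follow from this inequality. Below, $\pi^\star$ is a best-in-class policy for $r$.

**Blocks of contexts.** Partition $\mathcal S$ into blocks and fix a distribution on each block. Suppose $\rho_0$ and all $P_{s,a}$ are mixtures of these distributions. Let $\Pi$ be a product over blocks of arbitrary compact convex classes. For $\pi'=\pi^\star$, the ratio $w$ is constant on each block, so $\sigma^t\in\Pi$ for small $t$. By (9), $\varepsilon_{\rm all}=0$. Singleton blocks give tabular MDPs, and a single block gives agnostic contextual bandits.

**Smooth policies under noisy dynamics.** Let $\operatorname{dist}$ be a metric on $\mathcal S$. Suppose $\log\rho_0(\cdot)$ and every $\log P_{s,a}(\cdot)$ are $\ell$-Lipschitz. The dependence of transitions and costs on $(s,a)$ is unrestricted. For $L\ge2\ell$, let

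$$
\Pi=\{\pi:\ \mathrm{TV}(\pi_s,\pi_{s'})\le L\operatorname{dist}(s,s')\ \text{ for all }s,s'\}.
$$

Let $\pi'$ mix $\pi^\star$ statewise with the uniform policy, giving the latter weight $2\ell/L$. Then $\pi'$ is $(L-2\ell)$-Lipschitz.

Every occupancy measure is a mixture of $\rho_0$ and the $P_{s,a}$, so $\log w$ is $2\ell$-Lipschitz. If $w(s)\ge w(s')$, it follows that $w(s)-w(s')\le2\ell\,w(s)\operatorname{dist}(s,s')$. For $t\le1/\max w$,

$$
\mathrm{TV}(\sigma^t_s,\sigma^t_{s'})\le\big[(1-tw(s))L+tw(s)(L-2\ell)\big]\operatorname{dist}(s,s')+t\big(w(s)-w(s')\big)\le L\operatorname{dist}(s,s').
$$

So $\sigma^t\in\Pi$. By (9) and Lemma 1(b), $\varepsilon_{\rm all}\le2H^2\ell/L$.

## B Proof of Theorem 2

We use many copies of one combination lock. An exponentially rare copy is easy, and the class ties neighboring copies together, so that stationarity propagates the solution from the easy copy to all the others. The mechanism resembles spatial coupling in coding theory (Kudekar et al., 2011).

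**Dynamics.** The actions are $\{0,1\}$. There are two absorbing states $s_+$ and $s_-$. The other states are pairs $(j,u)$ of a context $j\in\{0,\dots,k^2\}$ and a binary string $u$ of length less than $k$.

An episode starts at $(j,\emptyset)$ with probability $m_j$. Here $m_0=kM_0$ and $m_j=M_j$ for $j\ge1$, where $M_j\propto(1+1/k)^j$ is scaled so that $\sum_jm_j=1$. In particular,

$$
m_0\le k(1+1/k)^{-k^2}\le k2^{-k}\le1/4 .
$$

Each action is appended to $u$. When $u$ reaches length $k$, the process moves to $s_+$ with probability $f_j(u)$ and otherwise to $s_-$. The family is indexed by a key $z\in\{0,1\}^k$:

- $f_0(u)$ is the fraction of coordinates on which $u$ agrees with $z$.
- For $j\ge1$, $f_j(u)$ equals $1$ if $u=z$, equals $0$ if $u$ is the complement of $z$, and equals $1/2$ otherwise.

The cost $r^\circ$ is $1$ at $s_-$ and $0$ elsewhere.

**Policy class.** In context $j$, the $i$-th action is $1$ with probability $\theta_{j,i}\in[0,1]$, regardless of $u$. We impose $|\theta_{j+1,i}-\theta_{j,i}|\le1/k$. At $s_\pm$ every policy plays $0$. This class is a polytope with $k(k^2+1)$ parameters, so $d(\alpha)=O(k^3\log(2/\alpha))$.

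**Proof of (i) and (ii).** The class is invariant under exchanging the two actions at any one depth, so we may assume $z=(1,\dots,1)$. For a cost $r$, let $\Gamma=\gamma^kH(r_{s_-,0}-r_{s_+,0})$. Then

$$
V_r(\theta)=\text{const}+\sum_jm_j\big(c_j(\theta_j)-\Gamma p_j(\theta_j)\big),
$$

where $c_j$ is the discounted cost of the first $k$ steps, and

$$
p_0=\frac1k\sum_i\theta_{0,i},\qquad
p_j=\frac12+\frac12\prod_i\theta_{j,i}-\frac12\prod_i(1-\theta_{j,i})\quad(j\ge1).
$$

Each $c_j$ is multilinear with values in $[0,k]$, so $|\partial_ic_j|\le k$. Also $\partial_ip_j\ge0$.

Suppose $\Gamma>24k^2$ and $\theta\not\equiv1$. Let $j$ be the first context in which some $\theta_{j,i}<1$, and put $\tau=1-\theta_{j,i}$. Change the $i$-th coordinate in every context $l$ to

$$
\tilde\theta_{l,i}=\max\{\theta_{l,i},\ 1-|l-j|/k\}.
$$

The result is feasible, being a maximum of two $(1/k)$-Lipschitz sequences. The increment equals $\tau$ at $l=j$, lies in $[0,\tau]$ for $j<l<j+k$, and vanishes elsewhere. The affected contexts have total mass at most $(e+1)kM_j\le4kM_j$.

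If $j=0$, then $m_0\partial_ip_0=M_0$. If $j\ge1$, then $\theta_{j-1}\equiv1$, so every entry of $\theta_j$ is at least $1-1/k$, and

$$
m_j\partial_ip_j\ge\tfrac12(1-1/k)^{k-1}M_j\ge M_j/6.
$$

In both cases, the derivative of $V_r$ in direction $\tilde\theta-\theta$ is at most $\tau M_j(4k^2-\Gamma/6)<0$. So no point other than $\theta\equiv1$ is stationary. Since a minimizer exists and is stationary, $\varepsilon_{\rm vgd}(r)=0$.

The case $\Gamma<-24k^2$ is symmetric under $\theta\mapsto1-\theta$, which sends $p_j$ to $1-p_j$. If $|\Gamma|\le24k^2$, then $V_r$ varies by at most $24k^2+k$ over $\Pi$. This proves (i).

Since $\gamma^k\ge1-k/H\ge24/25$, we have $|\Gamma|>24k^2$ whenever $|r_{s_-,0}-r_{s_+,0}|>25k^2/H$. This condition fails on a set of measure at most $50k^2/H$. It holds when $\|r-r^\circ\|_\infty\le1/3$, because $25k^2/H\le1/4$. This proves (ii).

**Proof of (iii).** Under $r^\circ$, the value of a policy is $\gamma^kH\Pr(\text{reach }s_-)$, and $V^\star_{r^\circ}(\Pi)=0$. For any policy $\hat\pi$, let $q_u(\hat\pi)$ be the probability that its first $k$ actions form $u$. These probabilities do not depend on the key, and at most three of them exceed $1/4$.

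If $q_z(\hat\pi)\le1/4$, then $\hat\pi$ reaches $s_+$ with probability at most $\frac12(1+m_0+q_z(\hat\pi))\le\frac34$. Its value then exceeds $H/5$.

Run a learner for $T$ episodes in the reference dynamics where all $f_j\equiv1/2$, and draw $z$ uniformly and independently. This run can be coupled to coincide with the run under key $z$, unless some episode starts in context $0$ or plays $z$ or its complement. That event has probability at most $T(k+2)2^{-k}$. The output of the reference run satisfies $q_z>1/4$ with probability at most $3\cdot2^{-k}$.

Success probability $1/2$ for every key therefore requires $T(k+2)+3\ge2^{k-1}$. For $k\ge4$, this gives $T\ge2^k/(6k)$. ∎

## C Deferred proofs

**Proof of Lemma 1.** (a) At a stationary point the maximum in Definition 1 is zero, so its suboptimality is at most $\varepsilon_{\rm vgd}(r)$. Conversely, let $\varepsilon$ exceed the suboptimality of every stationary point. The set $\{\pi\in\Pi:V_r(\pi)-V_r^\star(\Pi)\ge\varepsilon\}$ is compact. On it, the maximum in Definition 1 is continuous and positive, hence at least some $c>0$. Then $\Pi$ is $(H/c,\varepsilon)$-VGD.

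(b) By (1), $\langle r,x^\pi-x^{\pi'}\rangle\le H\,\mathbb E_{s\sim\mu^\pi}\mathrm{TV}(\pi_s,\pi'_s)$ for every cost $r$. The maximum of the left side over $r$ is $\mathrm{TV}(x^\pi,x^{\pi'})$.

(c) We have

$$
\mu^\pi(s)(\pi_s-\pi'_s)=(x^\pi_s-x^{\pi'}_s)+\big(\mu^{\pi'}(s)-\mu^\pi(s)\big)\pi'_s.
$$

Take $\ell_1$ norms, sum over $s$, and use $\|\mu^\pi-\mu^{\pi'}\|_1\le\|x^\pi-x^{\pi'}\|_1$. ∎

**Proof of Corollary 1.** Let $\pi\in\Pi$ have suboptimality $\mathcal E$. Apply Lemma 2 with $y=x^{\pi^\star}$ and $t=1/C$ to obtain $\pi'$, so that $V_r(\pi)-V_r(\pi')\ge t(\mathcal E-H\xi)$.

Let $b(s)=\mathrm{TV}(\pi_s,\pi'_s)$. Lemma 1(c) gives $\mathbb E_{\mu^\pi}b\le2(t+t\xi)\le4t$. Since $|\mu^{\pi^\star}-\mu^\pi|\le\nu_\star\mu^\pi$,

$$
\sum_s|\mu^{\pi'}(s)-\mu^\pi(s)|\,b(s)\le2t\xi+4\nu_\star t^2 .
$$

Comparing the two formulas in (1),

$$
\langle\nabla V_r(\pi),\pi-\pi'\rangle\ge t(\mathcal E-H\xi)-H^2\big(2t\xi+4\nu_\star t^2\big).
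$$

Divide by $t$ and use $H\xi+2H^2\xi\le3H\varepsilon_{\rm all}$. ∎
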